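\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\gen}{\mathrm{gen}}

\begin{document}
\title{Stochastic Chaining Bounds from a Single Change of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stochastic chaining theorem of Zhou, Tian and Liu, with the original hypotheses and constants. Each link of the chain is exponentially tilted by its own conditional mean, and one application of Jensen's inequality bounds that mean. The argument is simpler than the original in three respects: 1) it invokes no variational formula and has no parameter to optimize, 2) it uses no data processing inequality and no independent copy of the process, and 3) the same estimate gives the divergence and mutual information bounds, for random processes and for learning algorithms. The tilting device is known from single-scale bounds; our contribution is the reduction of the whole theorem to it. Two examples show that the theorem in turn implies this estimate for bounded densities, and that its constant is optimal.
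\end{abstract}

\section{Introduction}

\subsection{Motivation}

The expected generalization error of a learning algorithm can be bounded using the mutual information between its input and output \cite{russo,xu}. That information is often infinite, and Asadi et al.\ \cite{asadi} addressed this by chaining over quantized versions of the output. Zhou, Tian and Liu \cite{ztl} replaced the quantizers by a Markov sequence of random approximations $W_k$, which also accommodates unbounded hypothesis spaces. In their theorem, each link of the chain costs its length times the square root of an information measure.

The proof in \cite{ztl} is not long, but three of its components can be removed.
\begin{itemize}
\item \textbf{The variational step:} Each link is estimated through the Donsker--Varadhan formula and an infimum over an auxiliary parameter.
\item \textbf{The transfer between divergences:} The first estimate concerns the law of one increment, described using an independent copy of the process. Data processing inequalities carry it to the whole process, and then to the training data.
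\item \textbf{The second derivation:} The mutual information bound is obtained by repeating the variational step and exchanging an infimum with an integral.
\end{itemize}

\subsection{Main contribution: one estimate per link}

Condition on the two endpoints of a link, and let $Y$ be the increment divided by the length of the link. Let $P$ and $Q$ be the prior and posterior laws of the data, $f=dQ/dP$, and $m=\Eb_Q[Y]$. The proof rests on the line
\[
e^{m^2-D(Q\|P)}\;\le\;\Eb_Q\big[e^{mY}/f\big]\;\le\;\Eb_P\big[e^{mY}\big]\;\le\; e^{m^2/2},
\]
which gives $m^2\le 2D(Q\|P)$. Averaging and summing over the links yields the divergence bound, and Cauchy--Schwarz yields the mutual information bound. The measure is changed on the variable that appears in the desired conclusion, so no divergence has to be converted into another.

\subsection{Related works}

The theorem, the notion of a stochastic chain, and the telescoping along it are due to Zhou et al.\ \cite{ztl}, who build on Asadi et al.\ \cite{asadi} and on the individual sample bound of Bu et al.\ \cite{bu}. The inequality $m^2\le 2D(Q\|P)$ is classical; see Kullback \cite{kullback} and the transportation lemma \cite[Lemma 4.18]{blm}. Russo and Zou \cite{russo} applied it conditionally on a selected index. Hellstr\"om and Durisi \cite[Section III-A]{hd} proved the unchained mutual information bound by a change of measure, Jensen's inequality, and a tilt proportional to the mean. The line above is a conditional version of their argument. Khribch and Ch\'erief-Abdellatif \cite[Lemma 1]{kc} tilt a sub-Gaussian vector by its conditional mean inside the variational formula, and then apply Cauchy--Schwarz. Clerico et al.\ \cite{clerico} chain with the posterior law of the data, using the transportation lemma on deterministic nets of a compact set. Chu and Raginsky \cite{cr} derive a variant of the stochastic chaining bound from a decorrelation lemma. None of these results is assumed in our proof.

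\subsection{Organization of the paper}

Section \ref{sec:notation} fixes the notation. Section \ref{sec:main} states the theorems and compares the proofs, Section \ref{sec:examples} treats two examples, and Section \ref{sec:conclusion} concludes. The complete proof is in Appendix \ref{app:proof}, and Appendix \ref{app:general} covers other tail conditions.

\section{Notation and preliminaries}
\label{sec:notation}

\subsection{Generalization error}

An algorithm $P_{W|Z_{[n]}}$ selects $W\in\Wc$ from independent samples $Z_{[n]}=(Z_1,\ldots,Z_n)$ with common law $\xi$. For a loss $\ell$, put
\[
\gen^i_{Z_i}(w):=\Eb_{Z\sim\xi}[\ell(w,Z)]-\ell(w,Z_i),\qquad
\gen_{Z_{[n]}}(w):=\frac1n\sum_{i=1}^n\gen^i_{Z_i}(w).
\]
The quantity to be bounded is $\gen(\xi,P_{W|Z_{[n]}}):=\Eb[\gen_{Z_{[n]}}(W)]$.

\subsection{Random processes}

\begin{definition}[Sub-Gaussian process]
A centered process $X_\Tc=\{X_t\}_{t\in\Tc}$ is sub-Gaussian on a metric space $(\Tc,d)$ if, for all $u,v\in\Tc$ and $\lambda\ge0$,
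\begin{align}
\Eb\big[e^{\lambda(X_u-X_v)}\big]\le e^{\lambda^2d^2(u,v)/2}. \label{eqn:sg}
\end{align}
\end{definition}

Exchanging $u$ and $v$ extends (\ref{eqn:sg}) to all real $\lambda$.

We keep the measurability conventions that \cite{ztl} uses implicitly when it evaluates the process at a random index and conditions on that index. Thus $X_\Tc$ takes values in a space of paths on which $(x,t)\mapsto x(t)$ is jointly measurable, conditional laws are regular, and the distances and divergences in the statements are measurable.

\subsection{Information theory}

Logarithms are natural. If $Q$ has a density $f$ with respect to $P$, then $D(Q\|P):=\Eb_Q[\log f]$; otherwise $D(Q\|P):=\infty$. In the first case $f>0$ holds $Q$-almost surely, and every $g\ge0$ satisfies
\begin{align}
\Eb_Q[g/f]=\Eb_P\big[g\,\mathbf 1_{\{f>0\}}\big]\le\Eb_P[g]. \label{eqn:com}
\end{align}
The mutual information is $I(S;U):=\Eb[D(P_{S|U}\|P_S)]$. We set $0\cdot\infty=0$.

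\section{Main results}
\label{sec:main}

\subsection{Main theorems}

\begin{definition}[Stochastic chain \cite{ztl}]
Let $W$ be a random element of $\Tc$. Random elements $\{W_k\}_{k\ge k_0}$ of $\Tc$ form a stochastic chain for $(X_\Tc,W)$ if
\begin{enumerate}
\item $\Eb[X_{W_k}]\to\Eb[X_W]$ as $k\to\infty$;
\item $\Eb[X_{W_{k_0}}]=0$;
\item $X_\Tc\leftrightarrow W\leftrightarrow W_k\leftrightarrow W_{k-1}$ is a Markov chain for each $k>k_0$.
\end{enumerate}
For $k_0=-\infty$, the second condition means that $\Eb[X_{W_k}]\to0$ as $k\to-\infty$.
\end{definition}

As in the telescoping sum of \cite{ztl}, the expectations $\Eb[X_{W_k}]$ are understood to be finite. A remark in Appendix \ref{app:proof} shows that their existence is enough. We call $X_{W_k}-X_{W_{k-1}}$ the $k$-th \emph{link}.

The following statements contain Theorems 1, 2 and 3 of \cite{ztl}, respectively.

\begin{theorem}
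\label{thm:data}
Let the process $\{\gen_{Z_{[n]}}(w)\}_{w\in\Wc}$ be sub-Gaussian on $(\Wc,d)$, and let $\{W_k\}_{k\ge k_0}$ be a stochastic chain for this process and $W$. Then
\begin{align*}
\big|\gen(\xi,P_{W|Z_{[n]}})\big|
&\le\sum_{k>k_0}\Eb\Big[d(W_k,W_{k-1})\sqrt{2D(P_{Z_{[n]}|W_k}\|P_{Z_{[n]}})}\Big]\\
&\le\sum_{k>k_0}\sqrt{\Eb[d^2(W_k,W_{k-1})]}\sqrt{2I(Z_{[n]};W_k)}.
\end{align*}
\end{theorem}

\begin{theorem}
\label{thm:individual}
For $1\le i\le n$, let the process $\{\gen^i_{Z_i}(w)\}_{w\in\Wc}$ be sub-Gaussian on $(\Wc,d)$, and let $\{W_{i,k}\}_{k\ge k_0}$ be a stochastic chain for this process and $W$. Then
\begin{align*}
\big|\gen(\xi,P_{W|Z_{[n]}})\big|
&\le\frac1n\sum_{i=1}^n\sum_{k>k_0}\Eb\Big[d(W_{i,k},W_{i,k-1})\sqrt{2D(P_{Z_i|W_{i,k}}\|P_{Z_i})}\Big]\\
&\le\frac1n\sum_{i=1}^n\sum_{k>k_0}\sqrt{\Eb[d^2(W_{i,k},W_{i,k-1})]}\sqrt{2I(Z_i;W_{i,k})}.
\end{align*}
\end{theorem}

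Both follow by substitution from one statement about random processes.

\begin{theorem}
\label{thm:main}
Let $X_\Tc$ be sub-Gaussian on $(\Tc,d)$, and let $\{W_k\}_{k\ge k_0}$ be a stochastic chain for $(X_\Tc,W)$. If $X_\Tc$ is a measurable function of a random variable $S$, then
\begin{align}
\big|\Eb[X_W]\big|
&\le\sum_{k>k_0}\Eb\Big[d(W_k,W_{k-1})\sqrt{2D(P_{S|W_k}\|P_S)}\Big] \label{eqn:kl}\\
&\le\sum_{k>k_0}\sqrt{\Eb[d^2(W_k,W_{k-1})]}\sqrt{2I(S;W_k)}. \label{eqn:mi}
\end{align}
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix \ref{app:proof}. The choice $S=X_\Tc$ gives Theorem 3 of \cite{ztl}. The choice $S=Z_{[n]}$ gives Theorem \ref{thm:data}. The choice $S=Z_i$, followed by an average over $i$, gives Theorem \ref{thm:individual}. No Markov condition is imposed on $S$, so these substitutions need no additional hypothesis.

\subsection{Relations to existing results}

\paragraph{Comparison to the proof in \cite{ztl}:} Table \ref{table:steps} counts the steps used to reach both bounds of Theorem \ref{thm:data}. The two proofs share the telescoping, the conditioning on the endpoints, and the principle of changing measure. Our Jensen step is the one behind the easy half of the Donsker--Varadhan formula, applied to a single explicit function. The saving comes from taking this step once, on $S$, and before averaging over the endpoints. The appendix of \cite{ztl} on general tails reaches the divergence bound for the process more directly than its main proof does. It still uses the variational formula, together with a lemma on Legendre duals, and it gives a mutual information bound only for links of bounded length.

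\begin{table}[ht]
\centering
\caption{Steps used to prove Theorem \ref{thm:data}}
\label{table:steps}
\begin{tabular}{lcc}
\toprule
 & Proof in \cite{ztl} & This proof\\
\midrule
Donsker--Varadhan formula & 2 & 0\\
Infimum over a parameter & 2 & 0\\
Exchange of infimum and integral & 1 & 0\\
Independent copy of the process & 1 & 0\\
Data processing inequality & 3 & 0\\
Jensen's inequality & within the quoted tools & 1\\
Cauchy--Schwarz inequality & 0 & 1\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Comparison to the decorrelation approach in \cite{cr}:} That approach uses a Young-type inequality for Orlicz functions, a chaining theorem for couplings, and a conversion from an Orlicz functional to the divergence. Under its Orlicz norm hypothesis, \cite[Corollary 4]{cr} has $\sqrt D+1$ and $\sqrt I+2$ in place of $\sqrt D$ and $\sqrt I$. The added terms remain when the information tends to zero, so the result does not give (\ref{eqn:kl}) or (\ref{eqn:mi}).

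\section{Two examples: a two-point space and a Gaussian pair}
\label{sec:examples}

Both examples use $X_t=tS$ with $S$ real, $d(u,v)=|u-v|$, and the chain $W_0=0$, $W_k=W$ for $k\ge1$. Only the first link contributes. Neither example is needed for the proof.

\subsection{A two-point space}

Let $S\sim P$ satisfy $\Eb[e^{\lambda S}]\le e^{\lambda^2/2}$ for all real $\lambda$, and let $Q$ have a density $f\le1/\epsilon$ with respect to $P$. Take $\Tc=\{0,1\}$ and $\Pr(W=1\mid S)=\epsilon f(S)$. Then
\[
\Pr(W=1)=\epsilon,\qquad P_{S|W=1}=Q,\qquad \Eb[X_W]=\epsilon\,\Eb_Q[S].
\]
After division by $\epsilon$, the bound (\ref{eqn:kl}) reads $|\Eb_Q[S]|\le\sqrt{2D(Q\|P)}$. Every proof of the theorem therefore establishes, for all bounded densities, the one estimate on which ours rests.

\subsection{A Gaussian pair}

Take $\Tc=\Rb$, and let $(S,W)$ be jointly Gaussian with standard marginals and correlation $\rho\in(0,1)$. Then $\Eb[X_W]=\rho$, while (\ref{eqn:mi}) equals
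\[
\sqrt{2I(S;W)}=\sqrt{-\log(1-\rho^2)}=\rho+O(\rho^3)\qquad\text{as }\rho\to0.
\]
Hence the factor $\sqrt2$ cannot be lowered in (\ref{eqn:mi}), or in the smaller bound (\ref{eqn:kl}).

\section{Conclusion}
\label{sec:conclusion}

The stochastic chaining bounds follow from the definition of the divergence, one use of Jensen's inequality, and one use of Cauchy--Schwarz. Changing measure on any variable that determines the process makes the process, data set and individual sample versions a single statement, with no loss in the constant.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

Fix $k>k_0$ and a value $(u,v)$ of $(W_k,W_{k-1})$. Put
\[
P=P_S,\qquad Q=P_{S|W_k=u},\qquad Y=\frac{X_u-X_v}{d(u,v)},\qquad m=\Eb_Q[Y],
\]
with $Y=0$ if $u=v$. Here $Y$ is a function of $X_\Tc$, and hence of $S$. By the Markov condition, the law of $X_\Tc$ given $(W_k,W_{k-1})$ is its law given $W_k$. The link is integrable, so for almost every $(u,v)$ the number $m$ is finite and the conditional mean of the link is $d(u,v)\,m$.

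If $D(Q\|P)<\infty$, let $f=dQ/dP$. Jensen's inequality, (\ref{eqn:com}) and (\ref{eqn:sg}) give, in this order,
\begin{align}
e^{m^2-D(Q\|P)}=e^{\Eb_Q[mY-\log f]}\le\Eb_Q\big[e^{mY}/f\big]\le\Eb_P\big[e^{mY}\big]\le e^{m^2/2}. \label{eqn:key}
\end{align}
Thus $|m|\le\sqrt{2D(Q\|P)}$, which also holds when the divergence is infinite. Averaging over $(u,v)$ and applying Cauchy--Schwarz, we obtain
\begin{align*}
\big|\Eb[X_{W_k}]-\Eb[X_{W_{k-1}}]\big|
&\le\Eb\Big[d(W_k,W_{k-1})\sqrt{2D(P_{S|W_k}\|P_S)}\Big]\\
&\le\sqrt{\Eb[d^2(W_k,W_{k-1})]}\sqrt{2I(S;W_k)}.
\end{align*}
The sequence $\Eb[X_{W_k}]$ runs from $0$ to $\Eb[X_W]$, whether $k_0$ is finite or $-\infty$. Summing over $k$ proves (\ref{eqn:kl}) and (\ref{eqn:mi}). \qed

\paragraph{Remark on infinite expectations:} Suppose the expectations $\Eb[X_{W_k}]$ are only known to exist in $[-\infty,\infty]$. The Cauchy--Schwarz step is unaffected, and we may assume that the sum in (\ref{eqn:kl}) is finite. Almost every $(u,v)$ then has $u=v$ or $D(Q\|P)<\infty$. In the latter case $|Y|\le\log f+e^{|Y|}/f$ gives $\Eb_Q|Y|\le D(Q\|P)+2\sqrt e$, so (\ref{eqn:key}) applies. If $X_{W_{k-1}}$ is integrable, the link has an expectation, which equals the average of $d(u,v)\,m$ and is therefore finite. By induction from $k_0$, or from any sufficiently negative index when $k_0=-\infty$, all the $\Eb[X_{W_k}]$ are finite.

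\section{The bound under a more general tail condition}
\label{app:general}

The same line proves the extension in the appendix of \cite{ztl}. Let $\psi$ be convex on $[0,b)$, where $0<b\le\infty$, with $\psi(0)=\psi'(0)=0$. Write
\[
\psi^{*-1}(y):=\inf_{0<\lambda<b}\frac{y+\psi(\lambda)}{\lambda},\qquad y\in[0,\infty].
\]

\begin{theorem}
In Theorem \ref{thm:main}, replace (\ref{eqn:sg}) by the condition $\log\Eb[e^{\lambda(X_u-X_v)/d(u,v)}]\le\psi(\lambda)$ for $u\ne v$ and $0\le\lambda<b$. Then
\[
\Eb[X_W]\le\sum_{k>k_0}\Eb\Big[d(W_k,W_{k-1})\,\psi^{*-1}\big(D(P_{S|W_k}\|P_S)\big)\Big].
\]
If $d(W_k,W_{k-1})\le\sigma_k$ almost surely for each $k$, the sum is at most $\sum_{k>k_0}\sigma_k\,\psi^{*-1}(I(S;W_k))$.
\end{theorem}

\begin{proof}
Using $\lambda Y$ in place of $mY$ in (\ref{eqn:key}) gives $\lambda m-D(Q\|P)\le\psi(\lambda)$ for $0<\lambda<b$. Hence $m\le\psi^{*-1}(D(Q\|P))$, and we average and sum as before. The function $\psi^{*-1}$ is nonnegative, and it is concave as an infimum of affine functions. The last claim thus follows from Jensen's inequality.
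\end{proof}

\end{document}
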